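\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Rb}{\boldsymbol{R}}
\newcommand{\Cb}{\boldsymbol{C}}
\newcommand{\Cs}{\boldsymbol{C}^{\star}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{\bfseries Augmented Quantization: Optimal Convergence Rates for the Clustering Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Quantization fits mixtures with singular components. Its clustering step gives each of $n$ data points the label of the nearest of $N$ points simulated from the mixture. Sire et al.\ (2023) proved that the expected $p$-Wasserstein clustering error of this step tends to zero, without a rate. We determine the rate. For every mixture of products of Dirac and uniform distributions, and every finite $p\ge1$, the error is at most of order $\rho_d(\min(n,N))$. Here $d$ is the largest dimension of a component, and $\rho_d(t)$ is $t^{-1/2}$, $\sqrt{\log t/t}$ or $t^{-1/d}$ for $d=1$, $d=2$ or $d\ge3$. This order is exact if $N\ge n$, and for all large $n,N$ if two components of dimension $d$ overlap. More generally, for $s$-H\"older positive densities on convex sets of arbitrary dimensions and positions, the upper bound holds with an additional term $N^{-2s/d}$, whose exponent cannot be improved for $s<1/2$. Consistency itself holds exactly when the components have finite $p$-th moments, but it can be arbitrarily slow for continuous densities.
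\end{abstract}

\section{Introduction}

In risk analysis, the inputs that lead a simulator to a hazardous outcome can be summarized by a few scenarios. Sire et al.\ (2023) describe each scenario by a distribution with independent Dirac or uniform marginals. Such components have different dimensions and no usable likelihood. They are therefore fitted by \emph{Augmented Quantization} (AQ), an extension of $k$-means in which each cluster is compared with its representative distribution in Wasserstein distance.

The main theoretical guarantee for AQ, Proposition~3 of that article, concerns the step \emph{FindC}, which turns a mixture into a partition of the data. It states that, for data drawn from the mixture, the expected clustering error vanishes as the numbers $n$ of data points and $N$ of simulated points grow. The representatives are assumed to be combinations of finitely supported distributions and almost everywhere continuous distributions with bounded support. The result does not say how large the error is, or how $N$ should be chosen.

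A small example shows what is at stake. Consider three scenarios in the unit cube, uniform on
\[
[0,1]^3,\qquad [0,\tfrac12]\times[0,1]^2,\qquad [0,1]^2\times\{\tfrac12\}.
\]
\begin{itemize}
\item The first two overlap, so a fixed proportion of the data receives a wrong label, however large $N$ is.
\item The density jumps across $x_1=\frac12$, and nearest neighbors favor the denser side.
\item The third scenario is a square, which captures the data lying in a thin slab around it.
\end{itemize}
We show that the expected clustering error is nevertheless exactly of order $\min(n,N)^{-1/3}$, for every $p$. With $N=n$, knowing the true labels would gain at most a constant factor.

Section~\ref{sec:setting} reviews related work and fixes the setting. Section~\ref{sec:conv} gives the upper bound, which is our main result, after a general consistency statement. Section~\ref{sec:toy} uses a toy problem to show that regularity is needed, and Section~\ref{sec:appli} gives the exact order for the mixtures of sensitivity analysis. Section~\ref{sec:summary} discusses what remains open. All proofs are in the appendices.

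\section{Clustering in augmented quantization}\label{sec:setting}

\subsection{Challenges in nearest neighbor clustering}

With the true labels, each cluster would be an independent sample from its representative. For the uniform distribution on a cube, the resulting error is that of optimal matching, with a logarithmic factor in the plane (Ajtai et al., 1984; Ledoux, 2017). Bounds for general measures (Fournier and Guillin, 2015) are weaker when $p$ is large.

Copying the label of a nearest neighbor has been studied under the name of matching (Abadie and Imbens, 2006; Portier et al., 2024). The object there is the average of one fixed function. Consistency is known for distributions with densities (Sharpnack, 2019). Rates are known when the conditional mean of the label is Lipschitz or smoother (Viel et al., 2025), or H\"older, possibly on unbounded or lower-dimensional supports (Viel, 2026). Wasserstein rates for nearest neighbor reweighting are also available (Reygner and Touboul, 2020), but they concern the unlabeled points, not the distribution within each class.

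Three difficulties separate these results from AQ. The Wasserstein distance involves all test functions at once. The conditional probabilities of the labels are discontinuous, and components of different dimensions intersect. Finally, the systematically mislabeled mass can be of order $N^{-1/d}$. Moving it over a distance of order one would cost $N^{-1/(dp)}$, which is too much for $p>1$.

\subsection{Problem formulation}

Let $\Rb=(R_1,\dots,R_\ell)$ be Borel probability measures on the Euclidean space $\mathbb R^m$, belonging to a family $\mathcal R$. Let $\mu=\sum_jp_jR_j$ be their mixture, with weights $p_j>0$. The data $X_1,X_2,\dots$ are i.i.d.\ with law $\mu$. Independently, the simulated pairs $(Y_1,J_1),(Y_2,J_2),\dots$ are i.i.d., with $\Pp(J_i=j)=p_j$ and $Y_i\sim R_j$ given $J_i=j$.

For $n\ge1$ and $N\ge2$, \emph{FindC} gives each of $X_1,\dots,X_n$ the label of the nearest point among $Y_1,\dots,Y_N$. The resulting partition is denoted by $\Cs=(C_1^\star,\dots,C_\ell^\star)$, with points counted with multiplicity.

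Ties are broken uniformly at random, independently for each data point. The main text of Sire et al.\ (2023) leaves this rule open, and it matters when atoms are shared. For $R_1=\frac12(\delta_0+\delta_1)$ and $R_2=\frac12(\delta_0+\delta_{-1})$, choosing the smallest index would send all the data at $0$ to the same cluster.

\begin{definition}[Quantization and clustering errors; Sire et al., 2023]
For $1\le p<\infty$ and a partition $\Cb$ with cluster sizes $n_j$, the quantization error and the clustering error are
\[
\err_p(\Cb,\Rb):=\Big(\sum_{j=1}^\ell\frac{n_j}{n}\,\W_p(C_j,R_j)^p\Big)^{1/p},
\qquad
\err_p(\Cb):=\inf_{\Rb'\in\mathcal R^\ell}\err_p(\Cb,\Rb').
\]
Here $\W_p$ is the $p$-Wasserstein distance, a cluster is identified with its empirical distribution, and empty clusters contribute zero.
\end{definition}

Both errors are nondecreasing in $p$, and $\err_p(\Cb)\le\err_p(\Cb,\Rb)$. We prove upper bounds for the larger one and lower bounds for the smaller one.

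Throughout, $\xi(g)=\int g\,d\xi$, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $B(x,r)$ is an open ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $n$ and $N$. The letter $c$ denotes such a constant and may change between occurrences.

\section{Convergence of the clustering step}\label{sec:conv}

\subsection{Consistency for arbitrary representatives}

We begin by removing the structural assumptions from the consistency result.

\begin{proposition}[Universal clustering consistency]\label{prop:cons}
We have $\lim_{n,N\to\infty}\E\,\err_p(\Cs,\Rb)^p=0$ if and only if every $R_j$ has a finite $p$-th moment. In that case, $\err_p(\Cs,\Rb)\to0$ almost surely along any given sequence $N=N(n)\to\infty$.
\end{proposition}

Appendix~\ref{app:cons} deduces this from the approximation argument of Stone (1977) and a moment inequality valid for all mixtures.

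\subsection{Rates for regular representatives}

\begin{definition}[Regular mixture]
Let $0<s\le1$. The mixture is \emph{$s$-regular} if each $R_j$ is carried by a compact convex set $K_j$ and has a density $f_j$, positive and $s$-H\"older on $K_j$, with respect to the Lebesgue measure of the affine hull $A_j$ of $K_j$. We write $d_j=\dim A_j$; the case $d_j=0$ is a Dirac measure. The \emph{dimension} of the mixture is $d=\max_jd_j$, assumed to be at least one.
\end{definition}

The sets $K_j$ may overlap, cross, touch or contain one another. For $t\ge1$, put
\[
\rho_1(t)=t^{-1/2},\qquad \rho_2(t)=\sqrt{\log(1+t)/t},\qquad \rho_d(t)=t^{-1/d}\quad(d\ge3).
\]

\begin{proposition}[Clustering rate]\label{prop:rate}
For every $s$-regular mixture of dimension $d$, all $p,q\in[1,\infty)$, and all $n\ge1$, $N\ge2$,
\[
\big\|\err_p(\Cs,\Rb)\big\|_q\lesssim\rho_d(n)+\rho_d(N)+N^{-2s/d}.
\]
In particular, if $s\ge\min(1/2,d/4)$, the right side is of order $\rho_d(\min(n,N))$.
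\end{proposition}

The proof, in Appendix~\ref{app:rate}, uses the known strategy of bounding $\W_p$ by a negative Sobolev norm after smoothing (Ledoux, 2017; Peyre, 2018; Ambrosio et al., 2019). Its central point concerns the mass mislabeled near jumps and near other components. For a cluster of dimension $k$, this mass is controlled by measures that give each ball of radius $r\ge N^{-1/d}$ a mass $O(N^{-1/d}r^{k-1})$. Such measures can be absorbed at cost $N^{-1/d}$ for every finite $p$.

Away from these interfaces, the bias is a product of two increments, which gives the exponent $2s$. Related second-order effects are familiar in matching (Abadie and Imbens, 2006; Lin et al., 2023; Viel et al., 2025).

\section{Toy problem with rough densities}\label{sec:toy}

Take $m=d$, $\ell=2$, equal weights and $\mathcal R=\{R_1,R_2\}$. Let $R_2$ be uniform on $[0,1]^d$, and let $R_1$ have a continuous density $f_1:[0,1]^d\to[\frac12,\frac32]$. These representatives satisfy the assumptions of Sire et al.\ (2023). Let $e_N=\inf_n\E\,\err_1(\Cs)$, the error that no amount of data can remove.

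\begin{proposition}[Slow convergence]\label{prop:slow}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] For $0<s<1/2$, there is an $s$-H\"older choice of $f_1$ with $\limsup_NN^{2s/d}e_N>0$.
\item[(ii)] For every positive sequence $b_N\to0$, there is a choice of $f_1$ with $\limsup_Ne_N/b_N=\infty$.
\end{enumerate}
\end{proposition}

The densities, constructed in Appendix~\ref{app:slow}, oscillate on half of the cube at the scale of the spacing between simulated points. Part (i) shows that the threshold $\min(1/2,d/4)$ in Proposition~\ref{prop:rate} is exact. Part (ii), in the spirit of slow-rate results for classification (Devroye, 1982), shows that no rate holds under the original assumptions alone.

\section{Application to sensitivity analysis}\label{sec:appli}

Call a distribution \emph{Dirac--uniform} if its $m$ marginals are independent and each is a Dirac measure or uniform on an interval. Its dimension is the number of uniform marginals. Mixtures of these distributions with $d\ge1$ are $1$-regular. For them, Proposition~\ref{prop:rate} is sharp mixture by mixture, even after the representatives are refitted to the clusters.

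\begin{proposition}[Exact order of the clustering error]\label{prop:exact}
Let $\mathcal R$ be any family of Dirac--uniform distributions. Consider a mixture of its members with dimension $d\ge1$, and let $1\le p<\infty$. For $\min(n,N)$ large enough:
\begin{enumerate}
\item[(i)] If $N\ge n$, then $\E\,\err_p(\Cs)\asymp\E\min_{\Cb}\err_p(\Cb,\Rb)\asymp\rho_d(n)$, where the minimum is over all partitions of the data into $\ell$ clusters.
\item[(ii)] If two of the representatives of dimension $d$ are not mutually singular, then
\[
\E\,\err_p(\Cs)\asymp\rho_d(\min(n,N)).
\]
\end{enumerate}
\end{proposition}

The lower bounds are established in Appendix~\ref{app:exact}. Thus simulating $N=n$ points always gives the optimal order, and under the overlap condition $N\gtrsim n$ is also necessary. Some condition is needed in (ii): if the supports are disjoint, each label is wrong only with probability exponentially small in $N$.

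The rate depends on $d$ and not on the number of inputs. For instance, the mixture fitted to the flooding case of Sire et al.\ (2023) has $m=4$ but $d=3$, since the flow rate is a Dirac marginal in every scenario.

\section{Summary and perspectives}\label{sec:summary}

For Dirac--uniform mixtures, \emph{FindC} with $N=n$ is within a constant factor of the best partition for the given representatives, for every finite $p$. The same rate holds for H\"older densities on convex supports down to an exact regularity threshold. Without regularity, consistency remains but no rate does.

Like the result they strengthen, these statements concern one clustering step applied to data drawn from the mixture. They do not establish convergence of the whole AQ iteration, and their constants depend on the mixture. When $N\ll n$ and the components of top dimension are mutually singular, we give only an upper bound. The exact order in that case should depend on how the supports meet.

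\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74, 235--267.

Ajtai, M., Koml\'os, J., and Tusn\'ady, G. (1984). On optimal matchings. \emph{Combinatorica}, 4, 259--264.

Ambrosio, L., Gigli, N., and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures} (2nd ed.). Birkh\"auser.

Ambrosio, L., Stra, F., and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}, 173, 433--477.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.}, 33, 514--560.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 4, 154--157.

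Devroye, L., Gy\"orfi, L., Lugosi, G., and Walk, H. (2017). On the measure of Voronoi cells. \emph{J. Appl. Probab.}, 54, 394--408.

Devroye, L., Gy\"orfi, L., Lugosi, G., and Walk, H. (2018). A nearest neighbor estimate of the residual variance. \emph{Electron. J. Stat.}, 12, 1752--1778.

Fournier, N., and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 707--738.

Gilbarg, D., and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Heveling, M., and Reitzner, M. (2009). Poisson--Voronoi approximation. \emph{Ann. Appl. Probab.}, 19, 719--736.

Ledoux, M. (2017). On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI}, 457, 226--264.

Lin, Z., Ding, P., and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica}, 91, 2187--2217.

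Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24, 1489--1501.

Portier, F., Truquet, L., and Yamane, I. (2024). Nearest neighbor sampling for covariate shift adaptation. \emph{J. Mach. Learn. Res.}, 25.

Reygner, J., and Touboul, A. (2020). Reweighting samples under covariate shift using a Wasserstein distance criterion. arXiv:2010.09267.

Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.

Sire, C., Rulli\`ere, D., Le Riche, R., Rohmer, J., Richet, Y., and Pheulpin, L. (2023). Augmented quantization: mixture models for risk-oriented sensitivity analysis. arXiv:2309.08389.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 595--620.

Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

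Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\endgroup

\appendix

\section{Details on the \emph{FindC} step}\label{app:weights}

In this appendix the mixture is arbitrary, and constants depend only on $m$ and $q$.

Write $\Yc=(Y_i,J_i)_{i\le N}$. Let $w_i(x)$ be the probability, given $\Yc$, that a data point at $x$ selects the index $i$. Set
\[
V_i=\mu(w_i),\qquad \hat\eta_j=\sum_iw_i\one_{\{J_i=j\}},\qquad \nu_j=\hat\eta_j\,\mu,\qquad \hat\mu_j=\frac1n\sum_{x\in C_j^\star}\delta_x .
\]
Then $\E[\hat\mu_j\mid\Yc]=\nu_j$. Let $\E_y$ denote expectation with $Y_1$ fixed at $y$, and put $\kappa(x,y)=N\,\E_yw_1(x)$. The point $\hat Y(x)$ selected by $x$ has law $\kappa(x,y)\mu(dy)$, and
\begin{equation}\label{eq:kernel}
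\E\hat\eta_j(x)=p_j\int\kappa(x,y)R_j(dy),\qquad
\kappa(x,y)\le N\big(1-\mu(B(x,|x-y|))\big)^{N-1}.
\end{equation}
The inequality is an equality when the sphere through $y$ centered at $x$ is $\mu$-null.

The first lemma rests on the cone argument of Stone (1977). Related bounds for distributions with densities appear in Devroye et al.\ (2017) and Viel et al.\ (2025).

\begin{lemma}\label{lem:cells}
For every integer $q\ge1$, uniformly in $y$ and $x$ respectively,
\[
(\E_yV_1^q)^{1/q}\lesssim\frac1N,\qquad \int\big(\E_yw_1(x)^q\big)^{1/q}\mu(dy)\lesssim\frac1N .
\]
\end{lemma}

\begin{proof}
If $Z$ is binomial with parameters $N-1$ and $b>0$, then
\begin{equation}\label{eq:binom}
\E(1+Z)^{-q}\le q!\,\E\frac{Z!}{(Z+q)!}\le q!\,(Nb)^{-q}.
\end{equation}
With $b=\mu(\{y\})$, the point $y$ contributes $b/(1+Z)$ to $V_1$, which has $L^q$ norm $O(1/N)$.

Cover $\mathbb R^m\setminus\{y\}$ by boundedly many cones with apex $y$ (excluded), in each of which all angles are smaller than $\pi/3$. If $x,y'$ lie in one such cone $\Gamma$ and $|y'-y|\le|x-y|$, then $|x-y'|<|x-y|$. For $0<t<\mu(\Gamma)$, take the smallest closed ball centered at $y$ whose intersection with $\Gamma$ has mass at least $t$. If this intersection contains one of $Y_2,\dots,Y_N$, then $\Gamma\cap\{w_1>0\}$ lies in the corresponding open ball, so its mass is at most $t$. That mass therefore exceeds $t$ with probability at most $(1-t)^{N-1}$. Summing over the cones proves the first bound.

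For the second, let $a(y)$ and $b(y)$ be the masses of the open ball and of the sphere with center $x$ and radius $|x-y|$. Condition on the open ball containing no simulated point and apply \eqref{eq:binom}. This gives
\[
(\E_yw_1(x)^q)^{1/q}\lesssim e^{-Na(y)/(2q)}\min\{1,(Nb(y))^{-1}\}.
\]
For each integer $l\ge0$, the set $\{y:l\le Na(y)<l+1\}$ is a shell. Once its outermost sphere, if any, is removed, it has mass at most $1/N$. The integral of the minimum over that sphere is also at most $1/N$. Summing $2N^{-1}e^{-l/(2q)}$ over $l$ concludes.
\end{proof}

Efron--Stein inequalities are a standard tool for Voronoi functionals (Heveling and Reitzner, 2009; Devroye et al., 2018). We need all moments to be controlled by the $L^2$ norm of the integrand.

\begin{lemma}\label{lem:fluct}
For every even $q\ge2$ and bounded measurable $g$,
\[
\|\nu_j(g)-\E\nu_j(g)\|_q\lesssim N^{-1/2}\|g\|_{L^2(\mu)}.
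\]
\end{lemma}

\begin{proof}
Put $Z=\nu_j(g)$ and $r=q/2$. Let $Z_i',w_i',V_i'$ be the values of $Z,w_i,V_i$ after the $i$-th pair is resampled independently. Theorem~2 of Boucheron et al.\ (2005), valid for any function of independent variables, gives
\[
\|Z-\E Z\|_q^2\lesssim\Big\|\sum_i\E[(Z-Z_i')^2\mid\Yc]\Big\|_r .
\]
Deleting the $i$-th pair changes $\hat\eta_j(x)$ by at most $w_i(x)$. Hence $|Z-Z_i'|\le\int|g|(w_i+w_i')\,d\mu$, and Cauchy--Schwarz yields
\[
(Z-Z_i')^2\le2\int g^2\,(w_iV_i+w_i'V_i')\,d\mu .
\]
Fix $x$. Since $\sum_iw_i(x)=1$, Jensen's inequality, Cauchy--Schwarz under $\E_y$ and Lemma~\ref{lem:cells} give
\[
\E\Big(\sum_iw_i(x)V_i\Big)^r\le N\int\E_y[w_1(x)V_1^r]\,\mu(dy)\lesssim N^{-r}.
\]
Similarly, by Minkowski's inequality,
\[
\big\|\E[w_i'(x)V_i'\mid\Yc]\big\|_r\le\int\big(\E_y[w_1(x)^rV_1^r]\big)^{1/r}\mu(dy)\lesssim N^{-2}.
\]
Sum the latter over $i$. Minkowski's inequality for the integral against $g^2\mu$ then gives $\|Z-\E Z\|_q^2\lesssim\mu(g^2)/N$.
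\end{proof}

\section{Proof of Proposition~\ref{prop:cons}}\label{app:cons}

If some $R_j$ has no $p$-th moment, the error is infinite whenever $C_j^\star$ is nonempty, which has positive probability. Assume now that all these moments are finite.

Let $\eta_j=p_j\,dR_j/d\mu\in[0,1]$, $X=X_1$ and $\hat Y=\hat Y(X)$. Since $X$ lies in the support of $\mu$ almost surely, $\hat Y\to X$ in probability. The law of $\hat Y$ has density $N\E_yV_1\lesssim1$ with respect to $\mu$. Approximating $\eta_j$ in $L^1(\mu)$ by compactly supported continuous functions therefore shows that $\E|\eta_j(\hat Y)-\eta_j(X)|\to0$. For bounded $g$, it follows that
\[
\E\nu_j(g)=\E[g(X)\eta_j(\hat Y)]\longrightarrow p_jR_j(g).
\]
Lemma~\ref{lem:fluct} with $q=4$ and the Borel--Cantelli lemma give $\nu_j(g)\to p_jR_j(g)$ almost surely as $N\to\infty$.

Let $N=N(n)\to\infty$. Hoeffding's inequality given $\Yc$, with Borel--Cantelli, shows that $\hat\mu_j(g)-\nu_j(g)\to0$ almost surely. Using a countable convergence-determining class, we obtain $\hat\mu_j\to p_jR_j$ weakly, almost surely. Moreover, $\hat\mu_j$ is dominated by the empirical measure of all the data. By the strong law, almost surely, for every integer $t$,
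\[
\limsup_n\int_{|x|>t}|x|^p\,d\hat\mu_j\le\int_{|x|>t}|x|^p\,d\mu .
\]
Weak convergence with uniformly integrable $p$-th moments implies convergence in $\W_p$ (Villani, 2009, Theorem~6.9). Thus $\err_p(\Cs,\Rb)\to0$ almost surely.

Finally,
\[
\err_p(\Cs,\Rb)^p\le2^{p-1}\Big(\frac1n\sum_{i\le n}|X_i|^p+\max_j\int|x|^p\,dR_j\Big),
\]
and the right side is uniformly integrable. So the expectation tends to zero along each sequence $N(n)\to\infty$. This gives the double limit, because any sequence of pairs with $n,N\to\infty$ has a subsequence along which $n$ increases strictly. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Put $\eps=N^{-1/d}$ and $S=\bigcup_aK_a$. By monotonicity we may take $p=q$ even. Since $\eps\lesssim\rho_d(N)$, we may take $s\le1/2$. Since the error is at most $\diam S$, we may take $N$ large.

For each component $a$, we have $R_a(B(x,r))\lesssim r^{d_a}$ for all $x$ and $r>0$. By convexity, the reverse bound holds for $x\in K_a$ and bounded $r$. Consequently, for $x\in K_a$ and $0<r\le\diam S$,
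\begin{equation}\label{eq:tail}
\Pp\big(\text{no }Y_i\text{ lies in }B(x,r)\big)\le e^{-cNr^{d_a}}\lesssim e^{-cr/\eps},
\end{equation}
where we used $r^{d_a}\gtrsim r^d$ and $Nr^d\ge r/\eps-1$. Summing over dyadic shells also gives, for fixed $\alpha\ge0$, $b\ge1$ and all $x$,
\begin{equation}\label{eq:shell}
\int|x-y|^\alpha e^{-cN|x-y|^b}R_a(dy)\lesssim N^{-(d_a+\alpha)/b}.
\end{equation}
A point $x$ labeled $j$ satisfies $\dist(x,K_j)\le|x-\hat Y(x)|$, so \eqref{eq:tail} implies
\begin{equation}\label{eq:dist}
\E\int\dist(x,K_j)^p\,\nu_j(dx)\lesssim\eps^p .
\end{equation}
If $d_j=0$, the left side equals $\E[\frac{n_j}n\W_p(C_j^\star,R_j)^p]$, which settles this cluster.

From now on, fix $j$ with $k:=d_j\ge1$. Write $K=K_j$, $A=A_j$, $R=R_j$, and let $\lambda$ be the Lebesgue measure of $A$. All densities are extended by zero.

\subsection{Smoothing and transport}

Let $0<h\le1$. For $x\in\mathbb R^m$, put $t_x=h+2\dist(x,K)$ and $D_x=K\cap B(x,t_x)$. The set $D_x$ contains the points of $K$ within $t_x/2$ of the projection of $x$ onto $K$. Hence $\lambda(D_x)\gtrsim t_x^k$ for $x\in S$, and $\lambda(D_x)\gtrsim h^k$ for all $x$.

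Let $P\varphi(x)$ be the $\lambda$-average of $\varphi$ over $D_x$. Let $\mathcal T$ be the set of smooth functions on $A$ with $R(\varphi)=0$ and $\|\nabla\varphi\|_{L^{p'}(K,\lambda)}\le1$, where $1/p+1/p'=1$. For a signed measure $\xi$ on $S$ and for $z\in K$, define
\[
[\xi]_h=\sup_{\varphi\in\mathcal T}|\xi(P\varphi)|,\qquad g_z(x)=(h+|z-x|)^{1-k}.
\]

\begin{lemma}\label{lem:transport}
The following hold uniformly in $h$.
\begin{enumerate}
\item[(a)] For every probability measure $\nu$ on $S$, $\W_p(\nu,R)\lesssim(\int t_x^p\,\nu(dx))^{1/p}+[\nu]_h$.
\item[(b)] There are deterministic vector-valued functions $G_z$, with $|G_z|\lesssim g_z$ on $S$, such that $[\xi]_h^p\le\int_K|\xi(G_z)|^p\lambda(dz)$ for all $\xi$.
\item[(c)] For $\varphi\in\mathcal T$ and $u$ parallel to $A$,
\[
\int_K|P\varphi(x+u)-\varphi(x)|\,\lambda(dx)\lesssim h\,(1+|u|/h)^{k+1}.
\]
In particular, $[R]_h\lesssim h$.
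\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $\nu'(\varphi)=\nu(P\varphi)$. Spreading each $x$ over $D_x$ shows that $\W_p(\nu,\nu')^p\le\int t_x^p\,d\nu$. By Hahn--Banach, there is a field $v$ on $K$ with $\|v\|_{L^p(\lambda)}\le[\nu]_h$ and $(\nu'-R)(\varphi)=\int_Kv\cdot\nabla\varphi\,d\lambda$ for all smooth $\varphi$.

The measure $\sigma_t=(1-t)R+t\nu'$ has a density $F_t\gtrsim1-t$ on $K$, and solves the continuity equation with velocity $v/F_t$. The $\W_p$ distance between the ends of such a path is at most the time integral of the $L^p(\sigma_t)$ norm of its velocity (Ambrosio et al., 2008, Theorem~8.3.1). Therefore
\[
\W_p(\nu',R)\lesssim[\nu]_h\int_0^1(1-t)^{1/p-1}\,dt=p\,[\nu]_h .
\]

(b) We use the classical potential representation (compare Gilbarg and Trudinger, 2001, Lemma~7.16). For $x\in K$, integrate $\nabla\varphi$ along the segment from $y$ to $x$, average over $y\sim R$, and substitute $z=x+t(y-x)$. For $\varphi\in\mathcal T$ this gives
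\[
\varphi(x)=\int_K\Gamma(z,x)\cdot\nabla\varphi(z)\,\lambda(dz),\qquad
\Gamma(z,x)=(x-z)\int_0^1f_j\Big(x+\frac{z-x}t\Big)\frac{dt}{t^{k+1}}.
\]
The last integrand vanishes for $t<|z-x|/\diam K$, so $|\Gamma(z,x)|\lesssim|z-x|^{1-k}$.

Let $G_z(x)$ be the average of $\Gamma(z,\cdot)$ over $D_x$. If $|z-x|\le2t_x$, then $D_x\subset B(z,3t_x)$ and $|G_z(x)|\lesssim t_x^{1-k}\lesssim g_z(x)$. Otherwise, every $y\in D_x$ satisfies $|z-y|\ge(h+|z-x|)/3$, which gives the same bound. Since $\xi(P\varphi)=\int_K\xi(G_z)\cdot\nabla\varphi(z)\,\lambda(dz)$, H\"older's inequality concludes.

(c) By convexity, for each vector $v$ parallel to $A$,
\[
\int_{K\cap(K-v)}|\varphi(x+v)-\varphi(x)|\,\lambda(dx)\le|v|\int_K|\nabla\varphi|\,d\lambda\lesssim|v|.
\]
For $x\in K$, the set $D_{x+u}$ lies in $K\cap B(x,h+3|u|)$ and has measure $\gtrsim h^k$. Integrate the last inequality over $|v|\le h+3|u|$ and divide by $h^k$. The case $u=0$ gives $[R]_h\lesssim h$.
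\end{proof}

For $t\ge1$ and $h=t^{-1/d}$, we have, uniformly in $z\in K$,
\begin{equation}\label{eq:g}
t^{-1/2}\|g_z\|_{L^2(S\cap A,\lambda)}+t^{-1}\|g_z\|_\infty\lesssim\rho_d(t).
\end{equation}
Indeed, $t^{-1}\le h^k$, and the squared $L^2$ norm is $O(1)$, $O(\log(1+1/h))$ or $O(h^{2-k})$ for $k=1$, $k=2$ or $k\ge3$.

We also use the moment form of Bernstein's inequality: for bounded i.i.d.\ variables $U_i$,
\begin{equation}\label{eq:bern}
\Big\|\sum_{i\le t}(U_i-\E U_i)\Big\|_p\lesssim\sqrt t\,\|U_1\|_2+\|U_1\|_\infty .
\end{equation}
Let $R^{(t)}$ be the empirical measure of $t$ independent draws from $R$. Lemma~\ref{lem:transport}(b), \eqref{eq:g} and \eqref{eq:bern} give $\|[R^{(t)}-R]_h\|_p\lesssim\rho_d(t)$. Parts (a) and (c) then yield the classical estimate
\begin{equation}\label{eq:emp}
\|\W_p(R^{(t)},R)\|_p\lesssim\rho_d(t).
\end{equation}

\subsection{Measures concentrated near interfaces}

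From now on $h=\eps$. Call a positive measure $\sigma$ on $S$, possibly depending on $N$, \emph{thin} if $\sigma(B(z,r))\lesssim\eps r^{k-1}$ for all $z$ and all $r\ge\eps$. It is enough to check this for bounded $r$, and it implies $\sigma(S)\lesssim\eps$.

\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item[(a)] If $\sigma$ is thin, then $\int_K\sigma(g_z)^p\lambda(dz)\lesssim\eps^p$.
\item[(b)] Suppose $d_a\ge k$. Let $\Sigma$ be a fixed finite union of hyperplanes of $A_a$ and boundaries of convex bodies of $A_a$. Then $e^{-c\dist(x,\Sigma)/\eps}R_a(dx)$ is thin.
\item[(c)] If $d_a\ge1$ and $A_a\not\subset A_b$, there is a hyperplane $\Sigma$ of $A_a$ with $\dist(x,A_b)\gtrsim\dist(x,\Sigma)$ on $S\cap A_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $S$ we have $g_z\lesssim\sum_rr^{1-k}\one_{B(z,r)}$, where $r$ runs over $\eps,2\eps,4\eps,\dots$ up to the first value exceeding $\diam S$. By Fubini,
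\[
\int_K\sigma(B(z,r))^p\lambda(dz)\lesssim(\eps r^{k-1})^{p-1}\,r^k\sigma(S)\lesssim(\eps r^{k-1})^p\,r .
\]
So the $L^p(\lambda)$ norm of $z\mapsto\sigma(g_z)$ is $\lesssim\eps\sum_rr^{1/p}\lesssim\eps$.

(b) Work inside $A_a$; by projection we may assume $z\in A_a$. We claim that the points of $B(z,r)$ within distance $t$ of $\Sigma$ have volume $\lesssim tr^{d_a-1}$. This is clear for hyperplanes, and for $t\ge r$. For a convex body $K'$, the set $\partial K'\cap B(z,2r)$ lies in the image of the sphere $\partial B(z,2r)$ under the metric projection onto $K'\cap\overline B(z,2r)$. This projection is $1$-Lipschitz, so for $t<r$ the set is covered by $O((r/t)^{d_a-1})$ balls of radius $t$. The claim follows. Integrating it against $(c/\eps)e^{-ct/\eps}dt$ gives the bound $\eps r^{d_a-1}\lesssim\eps r^{k-1}$ for bounded $r$.

(c) Choose a $1$-Lipschitz affine function $L$ that vanishes on $A_b$ but not identically on $A_a$. Then $\dist(x,A_b)\ge|L(x)|$. If $L$ is nonconstant on $A_a$, take $\Sigma=A_a\cap\{L=0\}$. Otherwise any hyperplane works, since $S$ is bounded.
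\end{proof}

\subsection{Error of the labeling rule}

Let $\mathcal I=\{a:A_a=A\}$ and $\mu_0=\sum_{a\in\mathcal I}p_aR_a$, so that
\[
\nu_j=\hat\eta_j\mu_0+\sum_{a\notin\mathcal I}p_a\hat\eta_jR_a .
\]
We prove, term by term, that
\begin{equation}\label{eq:goal}
\big\|[\nu_j]_\eps\big\|_p\lesssim\rho_d(N)+\eps^{2s},\qquad \E\nu_j(1)\ge p_j-O(\eps^{2s}).
\end{equation}

\paragraph{Step 1: components $a\notin\mathcal I$ with $d_a\ge k$.}
Here $A_a\not\subset A$. If $\hat\eta_j(x)>0$, the ball $B(x,\dist(x,A))$ contains no simulated point. By \eqref{eq:tail}, $\|\hat\eta_j(x)\|_p\lesssim e^{-c\dist(x,A)/\eps}$ on $K_a$. The measure $\sigma(dx)=\|\hat\eta_j(x)\|_pR_a(dx)$ is thus thin, by Lemma~\ref{lem:thin}(b,c). Lemma~\ref{lem:transport}(b) and Minkowski's inequality give
\[
\E[\hat\eta_jR_a]_\eps^p\lesssim\int_K\sigma(g_z)^p\lambda(dz)\lesssim\eps^p .
\]

\paragraph{Step 2: components with $d_a<k$.}
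By Lemma~\ref{lem:transport}(b), it suffices to show that $\int_K\E U_z^p\,\lambda(dz)\lesssim\eps^p$, where
\[
U_z=R_a(g_z\hat\eta_j)=\sum_i\one_{\{J_i=j\}}R_a(g_zw_i).
\]
If $d_a=0$, then $U_z=0$ almost surely as soon as some $J_i$ equals $a$, because $R$ has no atom. Thus $\|U_z\|_p\le\eps^{1-k}e^{-cN}\lesssim\eps$.

Let $d_a\ge1$. Fix indices $i_1,\dots,i_p$, not necessarily distinct, and points $x_1,\dots,x_p\in K_a$. Condition on the pairs with these indices. The product $\prod_bw_{i_b}(x_b)$ vanishes unless the other simulated points, at least $N-p$ of them, avoid every ball $B(x_b,|x_b-Y_{i_b}|)$. Its conditional expectation is therefore at most
\[
\min_be^{-c(N-p)|x_b-Y_{i_b}|^{d_a}}\le\prod_be^{-c'N|x_b-Y_{i_b}|^{d_a}},\qquad c'=\frac c{2p}.
\]
Put $H(y)=\int g_z(x)e^{-c'N|x-y|^{d_a}}R_a(dx)$. Expanding the $p$-th power of $U_z$ and then using \eqref{eq:bern}, we get
\[
\|U_z\|_p\le\Big\|\sum_i\one_{\{J_i=j\}}H(Y_i)\Big\|_p\lesssim N\,R(H)+\|H\|_\infty .
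\]
By \eqref{eq:shell},
\[
\|H\|_\infty\lesssim\eps^{1-k}/N\le\eps,\qquad N\,R(H)\lesssim N^{1-k/d_a}R_a(g_z)\le\eps^{k-d_a}R_a(g_z).
\]
The measure $\eps^{k-d_a}R_a$ is thin, since $\eps^{k-d_a}r^{d_a}\le\eps r^{k-1}$ for $r\ge\eps$. Lemma~\ref{lem:thin}(a) completes this step.

\paragraph{Step 3: fluctuations within $A$.}
Apply Lemma~\ref{lem:fluct} to the coordinates of $G_z\,d\mu_0/d\mu$, whose $L^2(\mu)$ norms are $\lesssim\|g_z\|_{L^2(\mu_0)}$. Lemma~\ref{lem:transport}(b) and \eqref{eq:g} give
\[
\big\|[(\hat\eta_j-\E\hat\eta_j)\mu_0]_\eps\big\|_p\lesssim\rho_d(N).
\]

\paragraph{Step 4: bias within $A$.}
On $S_0=\bigcup_{a\in\mathcal I}K_a$, define
\[
\eta=\frac{p_jf_j}{\sum_{a\in\mathcal I}p_af_a},\qquad \tau(x)=1-\int\kappa(x,y)\mu_0(dy).
\]
Then $\eta\mu_0=p_jR$, and $\tau(x)$ is the probability that $x$ receives a label outside $\mathcal I$. By \eqref{eq:kernel},
\[
\E\hat\eta_j(x)-\eta(x)=\int(\eta(y)-\eta(x))\kappa(x,y)\mu_0(dy)-\eta(x)\tau(x).
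\]
Write $\kappa^\pm(x,y)=\frac12(\kappa(x,y)\pm\kappa(y,x))$ and
\[
\beta(x)=\int(\eta(y)-\eta(x))\kappa^-(x,y)\mu_0(dy)-\eta(x)\tau(x).
\]
For bounded $\psi$, the symmetry of $\kappa^+$ gives
\begin{equation}\label{eq:bias}
\mu_0(\psi\,\E\hat\eta_j)-p_jR(\psi)=\mu_0(\psi\beta)+\iint\eta(x)(\psi(y)-\psi(x))\kappa^+(x,y)\,\mu_0(dx)\mu_0(dy).
\end{equation}

For $x\in S_0$ and $y\in S$, we have $\kappa(x,y)\le Ne^{-cN|x-y|^k}$. Take $\psi=P\varphi$ with $\varphi\in\mathcal T$. Since $0\le\eta\le\one_K$, Lemma~\ref{lem:transport}(c), used at $u=y-x$ and at $0$, bounds the double integral by a constant times
\begin{equation}\label{eq:sym}
\eps\int_{\mathbb R^k}Ne^{-cN|u|^k}(1+|u|/\eps)^{k+1}du\lesssim\eps .
\end{equation}
Here we used $N^{-1/k}\le\eps$.

It remains to bound $\beta$. Let $\Sigma\subset A$ be the union of the relative boundaries of the $K_a$, $a\in\mathcal I$, and of the hyperplanes of $A$ supplied by Lemma~\ref{lem:thin}(c) for all $a$ with $A\not\subset A_a$. Put $\Delta(x)=\dist(x,\Sigma)$. We claim that, $\mu_0$-almost everywhere,
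\begin{equation}\label{eq:beta}
|\beta(x)|\lesssim\eps^{2s}+e^{-c\Delta(x)/\eps}.
\end{equation}
There is $c_0>0$ such that, for $x,y\in S_0$ with $r=|x-y|\le c_0\Delta(x)$, the ball $B(x,2r)$ has the following properties.
\begin{itemize}
\item For $a\in\mathcal I$, its intersection with $A$ lies inside $K_a$ or outside $K_a$.
\item It misses $K_a$ whenever $A\not\subset A_a$.
\item Every remaining component has $d_a\ge k+1$ and gives it mass $O(r^{k+1})$.
\end{itemize}
By H\"older continuity, such pairs satisfy
\[
|\eta(y)-\eta(x)|\lesssim r^s,\qquad|\mu(B(x,r))-\mu(B(y,r))|\lesssim r^{k+s}.
\]
Equality holds in \eqref{eq:kernel} for $\mu_0\otimes\mu_0$-almost every pair, because spheres are $\mu_0$-null and only countably many with a given center are charged by $\mu$. The mean value theorem then gives $|\kappa^-(x,y)|\lesssim N^2r^{k+s}e^{-cNr^k}$. By \eqref{eq:shell}, these $y$ contribute $O(N^{-2s/k})=O(\eps^{2s})$ to $\beta(x)$.

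The points with $r>c_0\Delta(x)$ contribute at most
\[
\int_{r>c_0\Delta(x)}Ne^{-cNr^k}\mu_0(dy)\lesssim e^{-c\Delta(x)/\eps}.
\]
In $\tau(x)$, the labels $a$ with $A\not\subset A_a$ have probability $\lesssim e^{-c\Delta(x)/\eps}$ by \eqref{eq:tail}. The other labels outside $\mathcal I$ have probability $\lesssim N^{1-(k+1)/k}\le\eps$ by \eqref{eq:kernel} and \eqref{eq:shell}. This proves \eqref{eq:beta}.

We have $\sup_z\mu_0(g_z)\lesssim1$, and $e^{-c\Delta/\eps}\mu_0$ is thin. Lemmas~\ref{lem:transport}(b) and~\ref{lem:thin}(a) thus give $[\beta\mu_0]_\eps\lesssim\eps^{2s}$. With \eqref{eq:bias}, \eqref{eq:sym} and $[R]_\eps\lesssim\eps$, we obtain $[(\E\hat\eta_j)\mu_0]_\eps\lesssim\eps^{2s}$. Together with Steps 1--3, this is the first part of \eqref{eq:goal}. The second follows from \eqref{eq:bias} with $\psi=1$.

\subsection{From the labeling rule to the clusters}

Let $\hat p_j=\nu_j(1)$ and $\bar\nu_j=\nu_j/\hat p_j$, with $\bar\nu_j=R$ if $\hat p_j=0$. By \eqref{eq:goal} and Lemma~\ref{lem:fluct},
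\[
\Pp(\hat p_j<p_j/2)\lesssim N^{-p/2}\lesssim\rho_d(N)^p .
\]
On this event, bound $\W_p(\bar\nu_j,R)$ by $\diam S$. On its complement, use Lemma~\ref{lem:transport}(a), \eqref{eq:dist} and \eqref{eq:goal}. This yields
\[
\|\W_p(\bar\nu_j,R)\|_p\lesssim\rho_d(N)+\eps^{2s}.
\]
Given $\Yc$ and $n_j\ge1$, the points of $C_j^\star$ are i.i.d.\ with law $\bar\nu_j$. Couple each of them, independently and optimally, with a draw from $R$. By \eqref{eq:emp},
\[
\E[\W_p(C_j^\star,R)^p\mid\Yc,n_j]\lesssim\W_p(\bar\nu_j,R)^p+\rho_d(n_j)^p .
\]
Given $\Yc$, the size $n_j$ is binomial with parameters $n$ and $\hat p_j$. Hence $\Pp(n_j<np_j/4)\lesssim N^{-p/2}+e^{-cn}$, and outside this event $\rho_d(n_j)\lesssim\rho_d(n)$. Therefore
\[
\E\Big[\frac{n_j}n\W_p(C_j^\star,R_j)^p\Big]\lesssim\big(\rho_d(n)+\rho_d(N)+N^{-2s/d}\big)^p .
\]
Summing over $j$ finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

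Let $Q=[0,1]^d$. We use mixture densities $f=(1+f_1)/2$ that depend only on $x_1$, equal $1$ for $x_1\ge1/2$, and have integral one. Fix a Lipschitz function $\varphi$ of $x_1$, equal to $1$ for $x_1\le1/2$, with $\int_Q\varphi=0$. Then $R_1(\varphi)=R_2(\varphi)=0$, so $\err_1(\Cs)\gtrsim|\hat\mu_2(\varphi)|$. By \eqref{eq:kernel},
\begin{equation}\label{eq:BN}
e_N\gtrsim|\mathcal B_N(f)|,\qquad \mathcal B_N(f):=\int_Q\varphi(x)f(x)\int_Q\kappa(x,y)\,dy\,dx,
\end{equation}
where $\kappa$ is computed for the density $f$. For fixed $N$, $\mathcal B_N$ is continuous in the uniform norm.

\subsection{One oscillation}

Let $a_N\to0$ satisfy $a_N\ge N^{-s/d}$ for some $s<1/2$. Let $v_d$ be the volume of the unit ball and $\theta>0$ a constant chosen below. Take $\omega_N\in4\pi\mathbb N$ with $\theta_N:=\omega_N(Nv_d)^{-1/d}\to\theta$, and set
\[
u_N(x)=a_N\sin(\omega_Nx_1)\one_{\{x_1\le1/2\}}.
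\]
This function is Lipschitz and has integral zero. We claim that there is $c_*>0$, depending only on $d$, such that every Lipschitz $f$ as above with values in $[\frac34,\frac54]$ satisfies
\begin{equation}\label{eq:claim}
\mathcal B_N(f+u_N)<-c_*a_N^2\qquad\text{for all large }N.
\end{equation}

Let $\mu$ have density $f+u_N$, which is at least $1/2$ for large $N$. Put $r_t=(t/(Nv_d))^{1/d}$ and $T=\log^2N$. The inner integral in \eqref{eq:BN} is at most $2$, and its part over $|x-y|>r_T$ is $O(e^{-cT})$. The points $x$ within $r_T$ of $\partial Q$ or of $\{x_1=1/2\}$ have volume $O(r_T)$. For all other $x$ and for $t\le T$,
\[
N\mu(B(x,r_t))=t\big(f(x)+u_N(x)\Phi(\theta_Nt^{1/d})\big)+O(Tr_T),
\]
where $\Phi(\tau)$ is the average of $\cos(\tau y_1)$ over the unit ball.

Now use polar coordinates, the estimate $(1-b/N)^{N-1}=e^{-b}+O(T^2/N)$ for $0\le b\le2T$, and the substitution $t\mapsto t/f(x)$. We obtain
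\[
\mathcal B_N(f+u_N)=\int_Q\varphi\,H\big(u_N/f,\ \theta_Nf^{-1/d}\big)\,dx+O(N^{-1/d}\log^6N),
\]
where
\[
H(z,\vartheta)=(1+z)\int_0^\infty\exp\big(-t-tz\Phi(\vartheta t^{1/d})\big)\,dt .
\]
The remainder is $o(a_N^2)$. Since $|\Phi|\le1$, we have $H=1+zH_1(\vartheta)+z^2H_2(\vartheta)+O(|z|^3)$ uniformly for $|z|\le1/2$. Writing $\Phi$ for $\Phi(\vartheta t^{1/d})$, the coefficients are the smooth functions
\[
H_1(\vartheta)=1-\int_0^\infty te^{-t}\Phi\,dt,\qquad H_2(\vartheta)=\int_0^\infty e^{-t}\big(\tfrac12t^2\Phi^2-t\Phi\big)dt .
\]
The constant term integrates to zero against $\varphi$. The linear term contributes $O(a_N/\omega_N)=o(a_N^2)$, by integration by parts in $x_1$. The Riemann--Lebesgue lemma then gives
\[
a_N^{-2}\,\mathcal B_N(f+u_N)\longrightarrow\frac12\int_0^{1/2}f^{-2}H_2(\theta f^{-1/d})\,dx_1 .
\]
From $\Phi(\tau)=1-\tau^2/(2d+4)+O(\tau^4)$ we get
\[
H_2(\vartheta)=-\frac{\Gamma(3+2/d)-\Gamma(2+2/d)}{2d+4}\,\vartheta^2+O(\vartheta^4)=-\frac{\Gamma(2+2/d)}{2d}\,\vartheta^2+O(\vartheta^4).
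\]
Choose $\theta$ so small that $H_2<0$ on $[\theta/2,2\theta]$. This proves \eqref{eq:claim}.

\subsection{Superposition of oscillations}

Set $f^{(0)}=1$ and $f^{(l)}=f^{(l-1)}+u_{N_l}$. Choose $N_l\ge2N_{l-1}$ so large that $a_{N_l}\le2^{-l-3}$ and
\[
\mathcal B_{N_i}(f^{(l)})<-c_*a_{N_i}^2\qquad\text{for all }i\le l .
\]
This is possible by \eqref{eq:claim} for $i=l$, and by continuity for $i<l$. The uniform limit $f$ is a continuous density with values in $[\frac34,\frac54]$. For $f_1=2f-1$, \eqref{eq:BN} gives $e_{N_l}\gtrsim a_{N_l}^2$ for all $l$.

For (i), take $a_N=N^{-s/d}$. Since $N_l$ grows at least geometrically,
\[
|f(x)-f(y)|\lesssim\sum_lN_l^{-s/d}\min\{1,N_l^{1/d}|x-y|\}\lesssim|x-y|^s .
\]
For (ii), take $a_N=\max\{b_N^{1/4},N^{-1/(4d)}\}$, so that $a_N^2/b_N\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

The upper bounds follow from Proposition~\ref{prop:rate}. For the lower bounds it suffices to take $p=1$. Put $M=\min(n,N)$. Number the representatives so that $d_1=d$ and, in case (ii), so that $R_1,R_2$ are the overlapping pair. Let $A=A_1$. In case (ii), $A_2=A$ and $K_1\cap K_2$ has positive volume in $A$.

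\subsection{Test functions unaffected by refitting}

The sets $A_a\cap A$ with $A_a\ne A$, and the relative boundaries of the $K_a$ with $A_a=A$, are null in $A$. Choose the origin outside these sets and in $K_1$, or in $K_1\cap K_2$ in case (ii). After permuting coordinates, $A=\mathbb R^d\times\{0\}$, and we write $x=(x',x'')$. For some $b>0$, each $K_a$ either misses $B(0,6b)$, or has affine hull $A$ and contains $A\cap B(0,6b)$. In this ball, $\mu$ is a positive multiple of the Lebesgue measure of $A$.

Let $\Fc$ be the set of $1$-Lipschitz functions $\psi$ on $A$ that vanish outside $B(0,b)$ and have Lebesgue integral zero. Extend them to $\mathbb R^m$ as $\psi(x')\min\{1,(2-|x''|/b)_+\}$. The extensions are $2$-Lipschitz and vanish outside $B(0,3b)$. Put $\|\xi\|_\Fc=\sup_{\psi\in\Fc}|\xi(\psi)|$.

There is $\alpha>0$ such that, for every $j$ and every Dirac--uniform $R'$,
\begin{equation}\label{eq:orth}
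\W_1(R',R_j)\le\alpha\quad\Longrightarrow\quad\|R'\|_\Fc=0 .
\end{equation}
Indeed, by the quantile formula, the $\W_1$ distance between two marginals is a norm of the differences between their endpoints. So the box carrying $R'$ is close to $K_j$. Either it misses $B(0,3b)$, or under $R'$ the variable $x'$ is uniform on a box containing $[-b,b]^d$ and $|x''|\le b$. Both cases give \eqref{eq:orth}.

Let $C_j$ be a nonempty cluster and $W=\W_1(C_j,R_j)$, so that $\|C_j\|_\Fc\le2W$. For every $R'\in\mathcal R$,
\[
\W_1(C_j,R')\ge\tfrac12\|C_j\|_\Fc-\tfrac2\alpha W^2 .
\]
To see this, note that the right side is negative if $W>\alpha/2$. If $W\le\alpha/2$ and $\W_1(R',R_j)>\alpha$, the left side is at least $W$. In the remaining case, use \eqref{eq:orth}. Summing over the clusters with weights $n_j/n$ and applying Proposition~\ref{prop:rate} with $p=q=2$, we get
\begin{equation}\label{eq:refit}
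\E\,\err_1(\Cs)\ge\tfrac12\sum_j\E\|\hat\mu_j\|_\Fc-O(\rho_d(M)^2).
\end{equation}

Let $\mu_n$ be the empirical measure of the data, and define
\[
\xi=\mu_n-\mu\ \text{ if }n\le N,\qquad \xi=\nu_1-\E\nu_1\ \text{ if }N<n\text{ in case (ii)}.
\]
In the first case, $\sum_j\|\hat\mu_j\|_\Fc\ge\|\xi\|_\Fc$ because $\|\mu\|_\Fc=0$. Likewise, every partition satisfies $\err_1(\Cb,\Rb)\ge\frac12\|\xi\|_\Fc$. In the second case, Jensen's inequality gives $\E\|\hat\mu_1\|_\Fc\ge\E\|\nu_1\|_\Fc\ge\frac12\E\|\xi\|_\Fc$. By \eqref{eq:refit}, it remains to prove
\begin{equation}\label{eq:lower}
\E\|\xi\|_\Fc\gtrsim\rho_d(M).
\end{equation}

\subsection{Fluctuations at one scale}

Fix a nonzero $\psi\in\Fc$. A \emph{copy at scale} $r\le1$ is a function $\psi_r(x')=r\psi(\pm(x'-x_0)/r)$ that belongs to $\Fc$. We claim that, for a large constant $L_0$ and all copies with $r\ge L_0M^{-1/d}$,
\begin{equation}\label{eq:scale}
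\E|\xi(\psi_r)|\asymp\|\xi(\psi_r)\|_2\asymp v_r:=M^{-1/2}r^{1+d/2}.
\end{equation}
By H\"older's inequality, it suffices to show $\|\xi(\psi_r)\|_4\lesssim v_r\lesssim\|\xi(\psi_r)\|_2$. Note that $\mu(\psi_r^2)\asymp r^{d+2}$.

If $\xi=\mu_n-\mu$, the second moment is $\mu(\psi_r^2)/n\asymp v_r^2$. The fourth is $\lesssim v_r^4+n^{-3}r^{d+4}\lesssim v_r^4$.

If $\xi=\nu_1-\E\nu_1$, the upper bound is Lemma~\ref{lem:fluct}. Given $Y_1,\dots,Y_N$, the labels are independent, and a point of $A\cap B(0,6b)$ has label $1$ with a fixed probability in $(0,1)$. Let $D$ be the support of $\psi_r$ in $A$. The conditional variance formula and Jensen's inequality give
\[
\E\xi(\psi_r)^2\gtrsim N\int_D\E_y\big[\mu(w_1\psi_r)^2\big]\mu(dy)\ge\frac1N\int_D\Big(\int\kappa(x,y)\psi_r(x)\mu(dx)\Big)^2\mu(dy).
\]
For $x,y\in D$ we have $\kappa(x,y)=\kappa(y,x)$, since $\mu$ is uniform on $A$ throughout $B(0,6b)$. The inner integral therefore equals $\E\psi_r(\hat Y(y))$, which is $\psi_r(y)+O(N^{-1/d})$ by \eqref{eq:tail}. Its $L^2(D,\mu)$ norm is at least $cr^{1+d/2}-O(N^{-1/d}r^{d/2})$. For $L_0$ large, this proves \eqref{eq:scale}.

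\subsection{Summing the fluctuations}

For $d=1$, \eqref{eq:lower} is \eqref{eq:scale} with $r=1$.

For $d\ge3$, take $r=L_0M^{-1/d}$ and $\gtrsim r^{-d}$ copies supported in disjoint balls. Every signed sum of these copies is in $\Fc$. Hence $\E\|\xi\|_\Fc\gtrsim r^{-d}v_r\asymp M^{-1/d}$.

For $d=2$, we use a version of the stopping construction of Ajtai et al.\ (1984). Take an equilateral triangle $T_0\subset A\cap B(0,b)$ and divide it into $16$ congruent triangles. This triangulation has three interior vertices. Let $\psi$ be the difference of the piecewise affine hat functions at two of them, scaled to be $1$-Lipschitz. Then $\psi\in\Fc$, and $\psi$ vanishes on $\partial T_0$.

Iterating the subdivision gives $16^l$ triangles $T$ of generation $l$. Each carries a copy $\psi_T$ at scale $4^{-l}$, which is affine on the children of $T$ and satisfies $\int_T\nabla\psi_T=0$. Let $L\asymp\log M$ be the number of generations $l\ge0$ with $4^{-l}\ge L_0M^{-1/2}$.

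Fix a large constant $\Lambda$ and start from $\varphi_0=0$. The function $\varphi_l$ will be affine on each triangle of generation $l$. Call such a triangle \emph{active} if $|\nabla\varphi_l|\le\Lambda\sqrt L$ on it, and for $l<L$ set
\[
\varphi_{l+1}=\varphi_l+\sum_{T\text{ active}}\operatorname{sign}(\xi(\psi_T))\,\psi_T .
\]
By induction $|\nabla\varphi_L|\le\Lambda\sqrt L+1$, so $\varphi_L/(\Lambda\sqrt L+1)\in\Fc$.

For every realization, $\nabla(\varphi_{l+1}-\varphi_l)$ is bounded by one and orthogonal to $\nabla\varphi_l$ in $L^2(T_0)$. The average of $|\nabla\varphi_l|^2$ over $T_0$ is thus at most $l$. Hence at most $16^l/\Lambda^2$ triangles of generation $l$ are inactive. By Cauchy--Schwarz, with sums over all triangles of that generation,
\[
\xi(\varphi_{l+1}-\varphi_l)\ge\sum_T|\xi(\psi_T)|-\frac{4^l}\Lambda\Big(\sum_T\xi(\psi_T)^2\Big)^{1/2}.
\]
Here $v_{4^{-l}}=M^{-1/2}16^{-l}$. By \eqref{eq:scale}, the right side has expectation at least $(c-O(1/\Lambda))M^{-1/2}$. Choosing $\Lambda$ large and summing over $l<L$ gives
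\[
\E\|\xi\|_\Fc\gtrsim\frac{LM^{-1/2}}{\Lambda\sqrt L+1}\asymp\rho_2(M).
\]
This proves \eqref{eq:lower} and the proposition. \qed

\end{document}
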